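# A short analysis of accelerated regularized Newton methods for composite convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Grapiglia and Nesterov for accelerated regularized Newton methods. The objective has a minimizer and is the sum of a convex function with $\nu$-Hölder Hessian and a simple closed convex term. The algorithms and hypotheses are unchanged, and the constants are the same or smaller. For known $\nu$, accuracy $\epsilon$ is reached in $\mathcal O(\epsilon^{-1/(2+\nu)})$ iterations, and the rate is linear if the simple term is uniformly convex of degree $2+\nu$ with known parameter. For unknown $\nu$ and a bounded $\epsilon$-level set, the universal cubic method produces a trial point of accuracy $\epsilon$ in $\mathcal O(\epsilon^{-2/[3(1+\nu)]})$ iterations. Both theorems follow from one short induction and two elementary lemmas. The same tools show that the adaptive scheme designed for $\nu=0$ needs only $\mathcal O(\epsilon^{-1/(2+\nu)})$ iterations when the Hessian is $\nu$-Hölder, without knowing $\nu$ and without bounded level sets.

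**Key words.** composite minimization, second-order methods, Hölder condition, universal methods, global complexity bounds

**AMS subject classifications.** 49M15, 90C25, 90C30

## 1. Introduction

### 1.1. Motivation

The cubic regularization of Newton's method [12] was accelerated by Nesterov [10]. Grapiglia and Nesterov [5] extended this acceleration to composite problems whose smooth part has a Hölder-continuous Hessian with exponent $\nu\in[0,1]$. Their two main results are the bound $\mathcal O(\epsilon^{-1/(2+\nu)})$ for known $\nu$ [5, Theorem 3.3] and, for a bounded $\epsilon$-level set, the bound $\mathcal O(\epsilon^{-2/[3(1+\nu)]})$ for a universal cubic method [5, Theorem 4.2]. Their proof uses two parallel inductions and nine lemmas, and it imports two inequalities from [10].

Related schemes have been studied through Lyapunov functions [14], a unified proximal framework [13], and inexact high-order proximal steps [11, 2]. The shortest analysis of this type of scheme known to us is the one in [11, 2]. It treats integer powers and predetermined weights. Like [5], it uses the sharp modulus of uniform convexity of a power of the norm, the conjugate of that power, and a study of an auxiliary function of the step length. Doikov [4] recently gave a very short proof of the rate $\mathcal O(t^{-3})$ for a different method, with $\nu=1$ and known problem constants. The results of [11, 2, 4] do not contain the two theorems of [5].

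In this paper we prove both theorems, for the original algorithms, with fewer ingredients. We keep the estimating functions of [9, 10], since they define the methods and appear in the statement to be proved. The savings come from three observations.

1. The sharp modulus of uniform convexity is unnecessary. The value $1/2$, which can be read off an identity, suffices for every exponent. The induction then ends in an inequality in one variable, with no conjugate function to compute and no constants to match.
2. It is enough to describe a *rejected* step, keeping the exponent $\beta$ of the regularizer independent of $\nu$. One lemma, with no minimization over the step length, replaces Lemmas A.6–A.8 of [5]. The universal theorem becomes a corollary of the generic one.
3. One inequality for the increments of the weights gives both the polynomial rate and the linear rate.

The second observation also explains the gap between the two bounds of [5]. A rejected step of length $r$ has regularization coefficient at most a constant times $r^{\nu-\beta}$. For $\beta=\nu$ the length drops out. For $\beta=1$ one needs a lower bound on $r$, and this is where the loss occurs. For $\beta=0$ one needs an upper bound on $r$, and we show that no loss in the order occurs: the scheme of [5] for $\nu=0$ has complexity $\mathcal O(\epsilon^{-1/(2+\nu)})$ whenever the Hessian is $\nu$-Hölder.

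For second-order methods, this answers the question in [6, section 6] of whether estimating sequences can give that order universally. The order itself is not a record. Carmon et al. [3] attain the optimal order $\mathcal O(\epsilon^{-2/(4+3\nu)})$ without knowing $\nu$, by a more elaborate method based on [8].

### 1.2. Contents

Section 2 describes the problem and the Newton step. Section 3 treats the generic scheme and the case of known $\nu$. Section 4.1 completes the proof of the theorems of [5], and section 4.2 contains the additional result for $\beta=0$. The two lemmas are proved in the appendix. No result of the cited papers is used in the proofs.

### 1.3. Notation and generalities

Let $\mathbb E$ be a finite-dimensional real space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, identified with its dual. The setting of [5] is recovered by taking the inner product generated by the operator $B$ used there. We put $0^0=1$. Our main scalar tool is Bernoulli's inequality

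$$
u^\tau\le 1+\tau(u-1),\qquad u\ge0,\quad 0<\tau\le1. \tag{1.1}
$$

## 2. Problem statement

Consider the problem

$$
\min_{x\in\mathbb E}\ \{F(x)\equiv f(x)+\varphi(x)\},
$$

where $f:\mathbb E\to\mathbb R$ is convex and twice differentiable, and $\varphi$ is proper, closed, and convex. Calling $\varphi$ simple means that the subproblems below can be solved exactly. We assume that a minimizer $x^*$ exists. We write $F^*=F(x^*)$ and $D=\|x_0-x^*\|$, where $x_0$ is the starting point.

For $\nu\in[0,1]$, let

$$
H_f(\nu)=\sup_{x\ne y\in\operatorname{dom}\varphi}\frac{\|\nabla^2f(x)-\nabla^2f(y)\|}{\|x-y\|^\nu},\qquad h_\nu=\frac{H_f(\nu)}{1+\nu}.
$$

Put $e(y;x)=\nabla f(x)-\nabla f(y)-\nabla^2f(y)(x-y)$. If $H_f(\nu)<\infty$, integration along a segment gives

$$
\|e(y;x)\|\le h_\nu\|x-y\|^{1+\nu},\qquad x,y\in\operatorname{dom}\varphi. \tag{2.1}
$$

For $\beta\in[0,1]$, $M>0$, and $y\in\operatorname{dom}\varphi$, the regularized Newton step $T_{\beta,M}(y)$ is the unique minimizer in $x$ of

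$$
\langle\nabla f(y),x-y\rangle+\tfrac12\langle\nabla^2f(y)(x-y),x-y\rangle+\frac{M\|x-y\|^{2+\beta}}{(1+\beta)(2+\beta)}+\varphi(x). \tag{2.2}
$$

With the step $x=T_{\beta,M}(y)$ we associate

$$
r=\|x-y\|,\qquad s=\frac{Mr^\beta}{1+\beta}(y-x),\qquad g=s+e(y;x). \tag{2.3}
$$

The optimality condition for (2.2) says that $g-\nabla f(x)\in\partial\varphi(x)$. In particular, $g\in\partial F(x)$. This is the subgradient used in [5].

We say that the step *passes the test with constant* $L>0$ if

$$
\langle g,y-x\rangle\ge\rho\|g\|,\qquad\text{where $\rho\ge0$ is defined by }\ \|g\|=L\rho^{1+\beta}. \tag{2.4}
$$

Geometrically, the ball of radius $\rho$ about $y$ lies in the half-space $\{z:\langle g,z-x\rangle\ge0\}$. A step that passes with one constant passes with every larger one. Conditions (3.5) and (4.4) of [5] are the cases $(\beta,L)=(\nu,2M)$ and $(\beta,L)=(1,3M/4)$.

## 3. Generic scheme and methods for known $\nu$

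Fix $\beta\in[0,1]$ and put $p=2+\beta$. Let $\sigma\ge0$ be a known number such that

$$
\varphi(x)\ge\varphi(v)+\langle\xi,x-v\rangle+\frac\sigma p\|x-v\|^p,\qquad x,v\in\operatorname{dom}\varphi,\quad \xi\in\partial\varphi(v). \tag{3.1}
$$

The value $\sigma=0$ is always allowed. Uniform convexity of degree $p$ with parameter $\sigma$, as in [5, Definition A.1], implies (3.1) on letting the interpolation parameter tend to zero.

---

**Algorithm 1.** Generic accelerated scheme.

**Step 0.** Take $v_0=x_0\in\operatorname{dom}\varphi$, $A_0=0$, $\psi_0(x)=\frac1p\|x-x_0\|^p$, and $t=0$.

**Step 1.** Put $\mu_t=1+2^\beta\sigma A_t$. Find $M_t,L_t>0$ such that $x_{t+1}=T_{\beta,M_t}(y_t)$ passes the test with constant $L_t$, where $a_t>0$, $\alpha_t$, and $y_t$ are given by

$$
\alpha_t=\frac{a_t}{A_t+a_t},\qquad L_t\alpha_t^p(A_t+a_t)=\mu_t,\qquad y_t=(1-\alpha_t)x_t+\alpha_tv_t. \tag{3.2}
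$$

**Step 2.** Put $A_{t+1}=A_t+a_t$, and let $v_{t+1}$ minimize

$$
\psi_{t+1}(x)=\psi_t(x)+a_t\big[f(x_{t+1})+\langle\nabla f(x_{t+1}),x-x_{t+1}\rangle+\varphi(x)\big]. \tag{3.3}
$$

Increase $t$ by one and return to Step 1.

---

The left side of the middle equation in (3.2) equals $L_ta_t\alpha_t^{p-1}$, which increases from $0$ to $\infty$ with $a_t$. Hence $a_t$ is uniquely determined, and it decreases as $L_t$ grows. The points $x_t,v_t,y_t$ all belong to $\operatorname{dom}\varphi$.

**Theorem 3.1.** *In Algorithm 1, for all $t\ge0$ and $x\in\operatorname{dom}\varphi$,*

$$
A_tF(x_t)+\frac{\mu_t}{2p}\|x-v_t\|^p\ \le\ \psi_t(x)\ \le\ A_tF(x)+\psi_0(x). \tag{3.4}
$$

*If $t\ge1$ and $L_0,\dots,L_{t-1}\le L$, then, with $\kappa=(\sigma/(4L))^{1/p}$,*

$$
F(x_t)-F^*\le\frac{D^p}{pA_t},\qquad A_t\ge\frac1L\max\left\{\left(\frac tp\right)^p,\ (1+\kappa)^{2(t-1)}\right\}. \tag{3.5}
$$

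*Proof.* The bracket in (3.3) is at most $F(x)$, which gives the right inequality in (3.4). By Lemma A.1, the left one follows once we know that $\psi_t\ge A_tF(x_t)$ on $\operatorname{dom}\varphi$. This is clear for $t=0$.

Assume (3.4) for some $t$. Let $g$ and $\rho$ belong to the step that produces $x_{t+1}$, and set $\ell(x)=F(x_{t+1})+\langle g,x-x_{t+1}\rangle$. Since $g-\nabla f(x_{t+1})\in\partial\varphi(x_{t+1})$, the function $\ell$ lies below the bracket in (3.3), and hence below $F$. Given $x\in\operatorname{dom}\varphi$, put

$$
z=(1-\alpha_t)x_t+\alpha_tx,\qquad \delta=\|z-y_t\|=\alpha_t\|x-v_t\|.
$$

Using (3.4), then (3.2), and then (2.4) with the Cauchy–Schwarz inequality, we obtain

$$
\begin{aligned}
\psi_{t+1}(x)&\ge A_t\ell(x_t)+a_t\ell(x)+\frac{\mu_t}{2p}\|x-v_t\|^p
= A_{t+1}\left[\ell(z)+\frac{L_t\delta^p}{2p}\right]\\
&\ge A_{t+1}F(x_{t+1})+A_{t+1}L_t\left[\frac{\delta^p}{2p}-\rho^{p-1}(\delta-\rho)\right].
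\end{aligned}
$$

The last bracket is nonnegative. This is obvious for $\rho=0$. For $\rho>0$, inequality (1.1) with $u=(\delta/\rho)^{p/2}$ and $\tau=2/p$ gives

$$
\frac\delta\rho-1\le\frac2p(u-1)\le\frac{u^2}{2p}=\frac1{2p}\left(\frac\delta\rho\right)^p.
$$

This proves (3.4). Taking $x=x^*$ gives the first inequality in (3.5).

Since $A_k=(1-\alpha_k)A_{k+1}$, inequality (1.1) also gives, for every $q\ge1$,

$$
A_{k+1}^{1/q}-A_k^{1/q}\ge\frac1q\left(\alpha_k^qA_{k+1}\right)^{1/q}. \tag{3.6}
$$

For $q=p$ and $k<t$, the right side is at least $\frac1p(\mu_k/L)^{1/p}$. Using $\mu_k\ge1$ and summing, we get $A_t\ge(t/p)^p/L$. Using instead $\mu_k\ge2^p\sigma A_k/4$, and then (1.1), we get

$$
A_{k+1}^{1/p}\ge\left(1+\frac{2\kappa}p\right)A_k^{1/p}\ge(1+\kappa)^{2/p}A_k^{1/p}.
$$

Since $A_1=1/L_0\ge1/L$, the geometric bound follows. ∎

Algorithm 1 of [5] is the case $\beta=\nu$, $L_t=2M_t$. We have therefore proved the first main theorem of that paper.

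**Corollary 3.2** (Theorem 3.3 of [5]). *Let $\beta=\nu$, $L_t=2M_t$, and $M_t\le\bar M$ for all $t$. Then $A_tF(x_t)\le\min_x\psi_t(x)$ for $t\ge0$. For $t\ge1$, estimates (3.5) hold with $L=2\bar M$, so that*

$$
F(x_t)-F^*\le\frac{2\bar MD^{2+\nu}}{2+\nu}\min\left\{\left(\frac{2+\nu}t\right)^{2+\nu},\ \left[1+\left(\frac{\sigma}{8\bar M}\right)^{\frac1{2+\nu}}\right]^{-2(t-1)}\right\}.
$$

**Remark 3.3.** The polynomial bounds improve those in (3.13)–(3.14) of [5] by the factor $2^{1+\nu}$, and have $t$ in place of $t-1$. The geometric bounds are the same. They are printed in [5] for $t\ge0$ but must be read for $t\ge1$, since $A_0=0$.

### 3.1. Known Hölder constant

By Lemma A.2 with $\beta=\nu$, a step can fail the test with constant $2M$ only if

$$
M<(1+\nu)H_f(\nu). \tag{3.7}
$$

Thus any positive constant $M_t=\bar M\ge(1+\nu)H_f(\nu)$ can be used in Corollary 3.2.

### 3.2. Adaptive choice of the coefficient

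Both adaptive methods of [5] have the following form.

---

**Algorithm 2.** Adaptive scheme, with parameters $H_0>0$ and $c\ge c'\ge\frac{2+\beta}{(1+\beta)^2}$.

Run Algorithm 1, carrying out Step 1 as follows.

**Step 1.1.** Try $M=H_t,\,2H_t,\,4H_t,\dots$ in turn. For each value, compute $a,\alpha,y$ from (3.2) with $L_t=cM$, and form the trial point $T_{\beta,M}(y)$.

**Step 1.2.** Accept the first trial that passes the test with constant $c'M$. Put $M_t=M$ and $H_{t+1}=M_t/2$.

---

Since $c'\le c$, an accepted trial is admissible in Algorithm 1.

The number $H_{k+1}$ is either $H_k/2$ or a rejected value of $M$. Suppose that all values rejected at iterations $0,\dots,t-1$ are at most $\gamma$. Then these iterations terminate, and

$$
H_t\le\max\{\gamma,2^{-t}H_0\},\qquad M_k=2H_{k+1}\le2\max\{\gamma,H_0\}\quad(k<t). \tag{3.8}
$$

Iteration $k$ makes $2+\log_2(H_{k+1}/H_k)$ trials. Hence the first $t$ iterations make $2t+\log_2(H_t/H_0)$ trials in total.

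Algorithm 3 of [5] is the case $\beta=\nu$, $c=c'=2$. Combining (3.7) and (3.8), we obtain its complexity.

**Corollary 3.4** (Theorem 3.4 of [5]). *Let $H_f(\nu)<\infty$. Then Algorithm 2 with $\beta=\nu$ and $c=c'=2$ is well defined, and Corollary 3.2 applies with $\bar M=2\max\{(1+\nu)H_f(\nu),H_0\}$. The first $t$ iterations make at most $2t+\log_2(\bar M/(2H_0))$ trials.*

## 4. Universal schemes

We now take $\sigma=0$ and choose $\beta$ without reference to $\nu$. Theorem 3.1 remains valid, so the task is to bound the rejected values of $M$.

### 4.1. Cubic regularization

Algorithm 4 of [5] is Algorithm 2 with $\beta=1$, $\sigma=0$, $c=4/3$, and $c'=3/4$. As in [5], define for $\epsilon>0$

$$
R(\epsilon)=\sup\{\|x-x^*\|:F(x)\le F^*+\epsilon\},
$$

$$
K_\nu=\frac{12H_f(\nu)}{(1+\nu)(2+\nu)},\qquad \gamma_\nu(\epsilon)=K_\nu^{\frac2{1+\nu}}\left(\frac{R(\epsilon)}\epsilon\right)^{\frac{1-\nu}{1+\nu}}.
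$$

**Theorem 4.1** (Theorem 4.2 of [5]). *Let $H_f(\nu)<\infty$, $R(\epsilon)<\infty$, and $T\ge1$. Run Algorithm 2 with the above parameters, and suppose that every trial point $x$ at iterations $0,\dots,T-1$ satisfies $F(x)-F^*\ge\epsilon$. Then these iterations terminate, and for $1\le t\le T$,*

$$
H_t\le\max\{\gamma_\nu(\epsilon),2^{-t}H_0\},\qquad F(x_t)-F^*\le\frac{24\max\{\gamma_\nu(\epsilon),H_0\}D^3}{t^3}. \tag{4.1}
$$

*Consequently,*

$$
T\le3D\max\left\{\inf_{\nu\in[0,1]}\left[\frac{K_\nu R(\epsilon)^{\frac{1-\nu}2}}{\epsilon}\right]^{\frac2{3(1+\nu)}},\ \left(\frac{H_0}\epsilon\right)^{\frac13}\right\}. \tag{4.2}
$$

*Proof.* Let $x$ be a rejected trial point. We first bound its subgradient from below, following the idea of [5, Lemma A.5]. Put $\lambda=\epsilon/(F(x)-F^*)\in(0,1]$. By convexity, $F(x^*+\lambda(x-x^*))\le F^*+\epsilon$, so $\lambda\|x-x^*\|\le R(\epsilon)$. Hence

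$$
\epsilon=\lambda(F(x)-F^*)\le\lambda\langle g,x-x^*\rangle\le R(\epsilon)\|g\|.
$$

Since $K_\nu\ge4h_\nu$, Lemma A.2 with $\beta=1$ gives

$$
Mr^{1-\nu}\le K_\nu,\qquad \|g\|\,r^{-(1+\nu)}\le K_\nu.
$$

Raise these inequalities to the powers $1+\nu$ and $1-\nu$, and multiply. The length $r$ cancels, leaving $M^{1+\nu}\|g\|^{1-\nu}\le K_\nu^2$. Thus every rejected $M$ is at most $\gamma_\nu(\epsilon)$.

Now (4.1) follows from (3.8) and from (3.5) with $p=3$ and $L=\frac83\max\{\gamma_\nu(\epsilon),H_0\}$. Finally, $x_T$ is a trial point, so $F(x_T)-F^*\ge\epsilon$. Solving (4.1) for $T$ gives (4.2), because $24^{1/3}<3$ and the iterates do not depend on $\nu$. ∎

**Remark 4.2.** In [5], the factor $24/t^3$ is $96/(t-1)^3$, and the bound on $T$ is $1+\frac{14}3D\max\{\cdots\}$. The statement there also lists the inequality $H_t\le\gamma_\nu(\epsilon)$, while its proof gives $H_t\le\max\{\gamma_\nu(\epsilon),H_0\}$. Since always $H_t\ge2^{-t}H_0$, the listed inequality requires $2^{-t}H_0\le\gamma_\nu(\epsilon)$. In that case it follows from (4.1).

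### 4.2. Quadratic regularization

The theorems of [5] are now proved. This section is not needed for them. It concerns Algorithm 2 with $\beta=\sigma=0$ and $c=c'=2$, which is Algorithm 3 of [5] run as if $\nu$ were zero. When $\varphi=0$, each trial solves one linear system.

We bound the length of a Newton step by comparing it with the exact proximal step. Doikov [4] uses such a comparison for $\nu=1$ with predetermined weights. Related parameter-free methods with quadratic regularization are studied in [3] and, under Lipschitz-type conditions on the Hessian, in [1].

**Theorem 4.3.** *Run Algorithm 2 with $\beta=\sigma=0$ and $c=c'=2$. Let $\nu\in[0,1]$ be any exponent with $H_f(\nu)<\infty$, and put $C=\max\{H_0,\,2h_\nu(4D)^\nu\}$. Then every iteration terminates, and*

$$
F(x_t)-F^*\le CD^2\left(\frac{2+\nu}t\right)^{2+\nu},\qquad t\ge1.
$$

*The first $t$ iterations make at most $2t+\log_2(C/H_0)$ trials.*

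*Proof.* By (3.2), every trial at iteration $t$ satisfies

$$
2M\alpha^2(A_t+a)=1,\qquad 2M\alpha^2A_t=1-\alpha. \tag{4.3}
$$

*Rejected trials.* Let $x=T_{0,M}(y)$ be rejected. Let $z$ minimize $F+\frac M2\|\cdot-y\|^2$, and put $\delta=\|z-y\|$. Compare $z$ with the point $(1-\alpha)x_t+\alpha x^*$ and use $F(z)\ge F^*$. By (4.3) and by (3.4) at $x^*$,

$$
\begin{aligned}
\frac M2\delta^2&\le(1-\alpha)(F(x_t)-F^*)+\frac{M\alpha^2}2\|x^*-v_t\|^2\\
&=2M\alpha^2\left[A_t(F(x_t)-F^*)+\frac14\|x^*-v_t\|^2\right]\le M\alpha^2D^2.
\end{aligned}
$$

Thus $\delta\le\sqrt2\,\alpha D$.

The model (2.2) is strongly convex with parameter $M$ and is minimized at $x$. By the optimality condition for $z$, it has the subgradient $-e(y;z)$ at $z$. Hence $M\|x-z\|\le h_\nu\delta^{1+\nu}$. If we had $M\ge h_\nu(2\delta)^\nu$, then $\|x-z\|\le\delta$, so $r\le2\delta$ and $M\ge h_\nu r^\nu$. Lemma A.2 excludes this. Therefore

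$$
M<h_\nu\big(2\sqrt2\,\alpha D\big)^\nu. \tag{4.4}
$$

*All trials.* We claim that every trial satisfies $M\le C\alpha^\nu$. The first one has $M=H_0$ and $\alpha=1$. Suppose the claim holds for one trial, and mark the next trial by primes.

If the former is rejected, then $M'=2M$ and $a'\le a$. The first equation in (4.3) gives $\alpha\le\sqrt2\,\alpha'$, and (4.4) yields $M'\le2h_\nu(4\alpha'D)^\nu\le C(\alpha')^\nu$.

If it is accepted, at iteration $t$, then $M'=M/2$. By (4.3),

$$
1-\alpha'=M(\alpha')^2A_{t+1}=\frac{(\alpha')^2}{2\alpha^2}.
$$

This forces $\alpha'\ge\alpha/2$, since otherwise the left side would exceed $1/2$ and the right side would be below $1/8$. Hence $M'\le C\alpha^\nu/2\le C(\alpha')^\nu$, and the claim is proved.

In particular, all trial values are at most $C$, which gives termination and the trial count. Moreover, (4.3) now gives $\alpha_k^{2+\nu}A_{k+1}\ge1/(2C)$. Summing (3.6) with $q=2+\nu$, we get $A_t\ge(t/q)^q/(2C)$. It remains to use $F(x_t)-F^*\le D^2/(2A_t)$. ∎

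## 5. Conclusion

The two main theorems of [5] reduce to one estimate for the generic scheme and one description of a rejected step. The choice $\beta=\nu$ gives the theorem for a known exponent, and $\beta=1$ gives the universal theorem under its level-set assumption.

For $\beta=0$, both lemmas amount to expanding a square. Since $\frac1{2+\nu}\le\frac2{3(1+\nu)}$, Theorem 4.3 shows that this most elementary member of the family already attains both polynomial complexity orders of [5]. It needs only a minimizer and a Hölder-continuous Hessian.

## Appendix A. Auxiliary results

The first lemma bounds the growth of $\psi_t$ around its minimizer. The identity in its proof is classical; see [7, section 10].

**Lemma A.1.** *In Algorithm 1, for all $t\ge0$ and $x\in\operatorname{dom}\varphi$,*

$$
\psi_t(x)\ge\psi_t(v_t)+\frac{\mu_t}{2p}\|x-v_t\|^p.
$$

*Proof.* For $u,w\in\mathbb E$,

$$
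2\big\langle\|u\|^\beta u-\|w\|^\beta w,\,u-w\big\rangle=\big(\|u\|^\beta+\|w\|^\beta\big)\|u-w\|^2+\big(\|u\|^\beta-\|w\|^\beta\big)\big(\|u\|^2-\|w\|^2\big).
$$

The last term is nonnegative, and $\|u\|^\beta+\|w\|^\beta\ge\|u-w\|^\beta$ because $\beta\le1$. So the right side is at least $\|u-w\|^p$. Since $\nabla\psi_0(x)=\|x-x_0\|^\beta(x-x_0)$, integration along $[v_t,x]$ gives

$$
\psi_0(x)\ge\psi_0(v_t)+\langle\nabla\psi_0(v_t),x-v_t\rangle+\frac1{2p}\|x-v_t\|^p.
$$

For $t=0$ this is the claim. For $t\ge1$, the function $\chi=\psi_t-\psi_0$ is $A_t\varphi$ plus an affine function, and $-\nabla\psi_0(v_t)\in\partial\chi(v_t)$. By (3.1),

$$
\chi(x)\ge\chi(v_t)-\langle\nabla\psi_0(v_t),x-v_t\rangle+\frac{\sigma A_t}p\|x-v_t\|^p.
$$

Add the two inequalities and note that $1+2\sigma A_t\ge\mu_t$. ∎

The second lemma describes a rejected step. Its proof passes through a relative error condition of the kind used in [8, 11, 2].

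**Lemma A.2.** *Let $\beta,\nu\in[0,1]$, $H_f(\nu)<\infty$, and $y\in\operatorname{dom}\varphi$. Suppose that $x=T_{\beta,M}(y)$ fails the test with a constant $L\ge\frac{2+\beta}{(1+\beta)^2}M$. Then, in the notation (2.3), we have $r>0$ and*

$$
M<(1+\beta)^2h_\nu\,r^{\nu-\beta},\qquad \|g\|<(2+\beta)h_\nu\,r^{1+\nu}.
$$

*Proof.* If $r=0$, then $g=0$ and the test holds. So $r>0$. Put $\theta=1/(1+\beta)$, so that $\|s\|=\theta Mr^{1+\beta}$. The step also fails with every smaller constant, so we may take $L=\theta(1+\theta)M$. With $\rho$ from (2.4) and $w=(\rho/r)^{1+\beta}$, we then have $\|g\|=(1+\theta)w\|s\|$.

Suppose that $\|g-s\|\le\theta\|s\|$. Squaring, and applying (1.1) with $u=w^2$ and $\tau=(1+\theta)/2$, we get

$$
\begin{aligned}
\langle g,s\rangle&\ge\frac{\|g\|^2+(1-\theta^2)\|s\|^2}2=(1+\theta)\|s\|^2\left[1+\frac{1+\theta}2(w^2-1)\right]\\
&\ge(1+\theta)\|s\|^2w^{1+\theta}=\frac{\|s\|}r\,\rho\|g\|.
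\end{aligned}
$$

Since $s=\frac{\|s\|}r(y-x)$, this is (2.4). A failed step therefore satisfies

$$
\|s\|<(1+\beta)\|g-s\|=(1+\beta)\|e(y;x)\|.
$$

Both claims now follow from (2.1) and $\|g\|\le\|s\|+\|e(y;x)\|$. ∎
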